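# Optimal detection of a break in the intraday volatility pattern under stochastic volatility and leverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the exact asymptotic information that high-frequency prices carry about a structural break in the shape of the intraday volatility pattern. Volatility is stochastic within the day. It may be rough or have long memory, and its shocks have correlation $\rho$ with the price shocks. We derive the local power envelope over all tests, construct a CUSUM statistic that attains it without knowledge of the volatility dynamics, and establish local asymptotic normality. We do the same for tests that see only the realized volatility curves. These curves turn out not to be asymptotically sufficient: for a smooth break they lose exactly the fraction $\rho^2$ of the information. With $N$ days, $K$ returns per day and Hurst index $H$, the optimal rate is $\sqrt N$ for a smooth break and $\sqrt N K^{H/(2H+1)}$ for a step. The rate $\sqrt{NK}$, known for a stochastic factor that is constant within each day, requires a zero of the volatility spectrum at a harmonic of the trading day.

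MSC 2020 subject classifications: 62G10, 62M10, 62B15, 62R10.

Keywords and phrases: Change point, Intraday volatility, Leverage effect, Power envelope, Rough volatility.

## 1 Introduction

Let $R_i(t)$, $t\in[0,1]$, be the cumulative log return of an asset on trading day $i=1,\dots,N$, recorded at the times $k/K$. Inference on the distribution of volatility over the day usually starts from the realized volatility curves

$$
\mathrm{RV}_i(t)=\sum_{k\le Kt}r_{i,k}^2,\qquad r_{i,k}=R_i(k/K)-R_i((k-1)/K). \tag{1.1}
$$

Kokoszka, Kutta, Mohammadi, Wang and Wang [16] write the spot volatility on day $i$ as $e^{g_i}\sigma_i(u)$ and test whether the deterministic pattern $\sigma_i$ changes with $i$. Their test for a change of shape has the rate $\sqrt{NK}$, much faster than the rate $\sqrt N$ familiar from functional data analysis. The argument uses the fact that the random factor is constant within a day. As they point out, this restriction is often rejected by the test of [11].

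This raises three questions. What remains of the fast rate when volatility moves during the day? What is the best power that any test can have? And are the curves (1.1) the right data to use?

We answer them for the spot volatility

$$
e^{g_i}\,\sigma_i(u)\,e^{X(i-1+u)}, \tag{1.2}
$$

where $X$ is a stationary Gaussian process with spectrum $f$, driven by shocks that have correlation $\rho$ with the price shocks. Suppose that $\log\sigma_i$ changes by $\delta$ after day $\lfloor N\theta\rfloor$, and let $\delta[j]$ be the Fourier coefficients of $\delta$. *We prove that the information about the change of shape is*

$$
\mathcal I_\kappa=N\theta(1-\theta)\sum_{j\ne0}\frac{|\delta[j]|^2}{\kappa f(2\pi j)+1/(2K)},\qquad
\kappa=\begin{cases}1-\rho^2&\text{for the prices},\\ 1&\text{for the curves (1.1)}.\end{cases} \tag{1.3}
$$

That is, no test of level $\alpha$ has limiting power above $\Phi(\Phi^{-1}(\alpha)+\sqrt{\mathcal I_\kappa})$, and this power is attained without knowledge of $f$, $\rho$, the $g_i$ or the baseline pattern.

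Formula (1.3) has three consequences.

1. **Realized volatility curves lose information.** Signed returns reveal the part of the volatility fluctuations that is caused by price moves, and this part can be subtracted. Against a smooth break, the best test based on (1.1) needs $1/(1-\rho^2)$ times as many days as the best test based on prices. At $\rho=-0.7$ the factor is about two.
2. **The rate $\sqrt{NK}$ is exceptional.** For a fixed shape it holds if and only if the shape has a component at a frequency $2\pi j\neq0$ where $f$ vanishes. The model of [16] is the case $f\equiv0$.
3. **The rate $\sqrt N$ is not optimal in general.** A step in the pattern, as might be caused by a change in a trading schedule, can be detected at the rate $\sqrt NK^{H/(2H+1)}$ and no faster.

The likelihood of the returns is an integral over the whole latent volatility path, and we never evaluate it. Instead we reproduce the effect of the break by a deformation of the driving noise, and bound the power of every test by integration by parts. For the curves (1.1), the deformation is chosen so that the unobserved signs contribute nothing to first order.

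**Related research on intraday volatility patterns.** The multiplicative decomposition (1.2) is in the tradition of [1]. For general semimartingale dynamics, [5] tests for time-varying periodicity, [2] gives functional inference for the mean pattern, and [3, 4] develop retrospective and sequential tests of its stability. These papers allow more general dynamics than we do, and their focus is the validity and power of particular procedures. We know of no earlier power envelope for this problem under intraday stochastic volatility. Our bound with $\kappa=1$ applies to every procedure computed from squared or absolute returns.

**Optimality theory for volatility models.** Minimax tests on a single time interval are given in [8] for changes in volatility and in [9] for constancy of a deterministic volatility. Minimax rates for the Hurst index are derived in [10]. Local asymptotic normality is proved in [20] for a parametric fractional stochastic volatility model without leverage, at a fixed sampling frequency. That squaring returns discards information about leverage was observed in [15].

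For a periodic signal observed directly in stationary Gaussian noise, spectral formulas like (1.3) are classical [14], and the efficient projection for a change in a multivariate mean is studied in [6]. Our bound uses Malliavin representations of the score [13] and the splitting of a shift behind Stam's inequality [18]. It also uses the variational approach to Fisher information of [7] and Stein kernels [19].

Section 2 fixes notation and recalls two Gaussian tools. Section 3 specifies the model. Section 4 states the results. The proofs are in Appendices A and B.

## 2 Mathematical preliminaries

Let $B,B'$ be independent two-sided Wiener processes. For $|\rho|<1$, put $\bar\rho=(1-\rho^2)^{1/2}$ and $W=\rho B+\bar\rho B'$. For a kernel $a\in L^2(0,\infty)$, define

$$
X(t)=\int_{-\infty}^ta(t-s)\,dB(s),\qquad \hat a(\lambda)=\int_0^\infty a(t)e^{-\mathrm i\lambda t}dt,\qquad f=|\hat a|^2 .
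$$

Under our assumptions, $\hat a(\lambda)$ exists as an improper integral for $\lambda\ne0$.

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_q$ for the norm of $L^q(\mathbb P)$, and $\Phi$ for the standard normal distribution function. Let $\mathbb R^K_0$ be the set of vectors with zero sum, and put

$$
\mathcal J=\{j\in\mathbb Z:-K/2<j\le K/2,\ j\ne0\},\qquad h[j]=K^{-1}\sum_{k=1}^Kh_ke^{-2\pi\mathrm ijk/K}.
$$

The *circulant with eigenvalues* $(m_j)_{j\in\mathcal J}$ multiplies $h[j]$ by $m_j$ and annihilates constants. Inverses of circulants are taken on $\mathbb R_0^K$.

Let $D$ be the Malliavin derivative for an isonormal Gaussian process, and let $\partial$ be the derivative along a unit vector whose Gaussian coordinate is $\eta$. For differentiable functionals $F,G$ which, together with their derivatives, have all moments,

$$
\mathbb E[G\,\partial F]=\mathbb E[F(\eta G-\partial G)],\qquad \operatorname{Var}F\le\mathbb E\|DF\|^2 . \tag{2.1}
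$$

These are the integration by parts formula and the Poincaré inequality; see [17]. The first requires differentiability only along the chosen vector.

## 3 Statistical model and problem formulation

We observe the returns $r_{i,k}$ of

$$
R_i(t)=e^{g_i}\int_0^t\sigma_i(u)e^{X(i-1+u)}\,dW(i-1+u),\qquad t\in[0,1]. \tag{3.1}
$$

For a fixed $\theta\in(0,1)$, the pattern is

$$
\log\sigma_i=\mu+c_i\delta,\qquad c_i=\mathbb I\{i>\lfloor N\theta\rfloor\}-1+\lfloor N\theta\rfloor/N. \tag{3.2}
$$

Thus $\mu$ is the average log pattern and $\delta$ is its change. We take $\delta$ to be constant on the cells $((k-1)/K,k/K]$; Remark 4.1 relaxes this. A constant added to $\delta$ can be moved into the $g_i$, so a change of shape is a vector $\delta\in\mathbb R_0^K$. The problem is to test

$$
H_0:\delta=0\qquad\text{against}\qquad H_A:\delta\ne0 .
$$

Limits are taken as $N\to\infty$. The objects $K$, $\mu$, $\delta$ and $(g_i)$ may depend on $N$, while $a$ and $\rho$ are fixed.

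**Assumption 3.1.** For some $\gamma\in(0,1/2)$ and $C<\infty$:

1. The kernel $a$ is continuously differentiable on $(0,\infty)$, vanishes at infinity, and satisfies $|a'(t)|\le Ct^{-3/2}\min(t^\gamma,t^{-\gamma})$.
2. The function $\mu$ is measurable, and $|\mu(s)-\mu(t)|\le CK^{-\gamma}$ for $s,t\in[0,1]$ with $|s-t|\le1/K$. Moreover, $|\delta_{k+1}-\delta_k|\le CK^{-\gamma}$ for $k<K$.
3. The sequence $(g_i)$ is independent of $(B,B')$. Its law is arbitrary.
4. $K\to\infty$ and $K\log^3K/N\to0$.

Condition 1 holds for $a=0$ and for the kernels $t^{H-1/2}e^{-\beta t}$ with $H,\beta>0$. It also holds for every fractional Ornstein–Uhlenbeck process, for which

$$
f(\lambda)=\frac{\nu^2|\lambda|^{1-2H}}{\beta^2+\lambda^2},\qquad 0<H<1 .
$$

This includes the rough volatility model of [12], the classical log-normal model and long memory models.

Condition 2 admits every Hölder continuous $\mu$. Its second half is automatic when $\mathcal I_\kappa$ is bounded, by Lemma A.2(c). Condition 4 describes long samples at a moderate frequency, such as $N=2891$ and $K=78$ in [16].

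We compare two experiments.

- In **experiment P** the returns $r_{i,k}$ are observed, and $\kappa=1-\rho^2$.
- In **experiment RV** the curves (1.1), or equivalently the $|r_{i,k}|$, are observed, and $\kappa=1$.

In either experiment, $\mathbb P_\delta$ is the law of the observations. The law $\mathbb P_0$ has the same $\mu,a,\rho$ and the same law of $(g_i)$. On $\mathbb R_0^K$, define

$$
\langle h,h'\rangle_\kappa=\sum_{j\in\mathcal J}\frac{h[j]\,\overline{h'[j]}}{\kappa f(2\pi j)+1/(2K)},\qquad \mathcal I_\kappa=N\theta(1-\theta)\|\delta\|_\kappa^2 .
$$

## 4 Change point tests

Assumption 3.1 is in force throughout. Every result holds in both experiments, with the corresponding value of $\kappa$.

### 4.1 The power envelope

**Theorem 4.1.** *Suppose that $\mathcal I_\kappa\to\mathcal I<\infty$. If tests $\phi_N$ satisfy $\limsup\mathbb E_0\phi_N\le\alpha\in(0,1)$, then*

$$
\limsup_{N\to\infty}\mathbb E_\delta\phi_N\le\Phi\big(\Phi^{-1}(\alpha)+\sqrt{\mathcal I}\big).
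$$

The tests may use the true $a,\rho,\mu,\delta$ and $\theta$. The shape of $\delta$ may vary arbitrarily with $N$.

### 4.2 An adaptive CUSUM statistic

Put $\ell=\lceil\log K\rceil$ and $N_0=\lfloor N/\ell^3\rfloor$. The construction has three steps.

*Block statistics.* Partition $\{1,\dots,K\}$ into blocks of consecutive indices with lengths between $\ell$ and $2\ell$. For $y\in\mathbb R^L\setminus\{0\}$, define

$$
\mathsf e(y)_k=\frac{\sqrt L\,y_k}{\|y\|},\qquad \mathsf z(y)_k=\log\frac{\|y\|}{\sqrt L}+\frac{\mathsf e(y)_k^2-1}{2}.
$$

Applying these maps to the returns of day $i$, block by block, gives vectors $\mathbf E_i$ and $\mathbf Z_i$ in $\mathbb R^K$. They are proxies for the price shocks and for log volatility. We center $\mathbf Z_i$ to have zero sum. Neither vector then involves $g_i$. For day weights $w=(w_i)$, write $\mathbf Z(w)=\sum_iw_i\mathbf Z_i$ and $\mathbf E(w)=\sum_iw_i\mathbf E_i$.

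*Pilot estimates.* Start the sample with $2\ell+1$ consecutive groups of days. Each group consists of one unused day followed by $\ell$ batches of $2N_0$ days. For batch $s$, let $w^s$ equal $(2N_0)^{-1/2}$ on its first half, $-(2N_0)^{-1/2}$ on its second half, and zero elsewhere. Put

$$
\mathcal Z_{s,j}=\sqrt K\,\mathbf Z(w^s)[j],\qquad \mathcal E_{s,j}=\sqrt K\,\mathbf E(w^s)[j].
$$

Within each group, compute

$$
\tilde\beta_j=\frac{\sum_s\mathcal Z_{s,j}\overline{\mathcal E_{s,j}}}{\sum_s|\mathcal E_{s,j}|^2},\qquad \tilde V_j=\frac1\ell\sum_s|\mathcal Z_{s,j}-\tilde\beta_j\mathcal E_{s,j}|^2 .
$$

In experiment RV, use $\tilde\beta_j=0$ instead. Let $\hat\beta_j$ and $\hat V_j$ be the medians over the groups, with real and imaginary parts treated separately. Let $\hat\Lambda$ and $\hat V$ be the real circulants with these eigenvalues.

*CUSUM.* After the last group, leave one more day unused, and call it day $N_1$. Note that $N_1=o(N)$. With $N'=N-N_1$, put

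$$
w_i^x=N'^{-1/2}\big(\mathbb I\{i-N_1>\lfloor N'x\rfloor\}-1+\lfloor N'x\rfloor/N'\big),\qquad N_1<i\le N,
$$

and $w_i^x=0$ otherwise. For a nonzero $h\in\mathbb R_0^K$, define

$$
\widehat T_h(x)=\frac{h^\top\hat V^{-1}\{\mathbf Z(w^x)-\hat\Lambda\mathbf E(w^x)\}}{(h^\top\hat V^{-1}h)^{1/2}},\qquad x\in[0,1]. \tag{4.1}
$$

For an unknown date, we use one of the statistics

$$
\widehat S_{\mathcal D}=\int_0^1\max_{h\in\mathcal D\setminus\{0\}}\widehat T_h(x)^2dx,\qquad \widehat S=\sum_{l=1}^{K-1}l^{-2}\int_0^1\widehat T_{\varphi_l}(x)^2dx .
$$

Here $\mathcal D\subset\mathbb R_0^K$ is a space of candidate shapes, of fixed dimension $p$. The $\varphi_l$ form the real trigonometric basis of $\mathbb R_0^K$, ordered by frequency. Let $\mathbb B_1,\mathbb B_2,\dots$ be independent Brownian bridges.

**Theorem 4.2.**

*(a) Let $h_1,\dots,h_p$ be a basis of $\mathcal D$ that is orthonormal for $\langle\cdot,\cdot\rangle_\kappa$. Suppose that $\mathcal I_\kappa=O(1)$ and $\sqrt N\langle h_l,\delta\rangle_\kappa\to\vartheta_l$. Then*

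$$
\big(\widehat T_{h_l}(x)\big)_{l\le p}\xrightarrow{d}\big(\mathbb B_l(x)+\vartheta_l(x\wedge\theta-x\theta)\big)_{l\le p},
$$

*in finite dimensional distributions and in $L^2([0,1];\mathbb R^p)$. The statistic $\widehat S_{\mathcal D}$ converges in law to the squared $L^2$ norm of this limit. In particular, its limit under $H_0$ is $\sum_{l\le p}\int_0^1\mathbb B_l^2$.*

*(b) If $\delta\in\mathcal D$ and $\mathcal I_\kappa\to\infty$, then $\widehat S_{\mathcal D}\to\infty$ in probability.*

*(c) Under $H_0$, $\widehat S\xrightarrow{d}\sum_{l\ge1}l^{-2}\int_0^1\mathbb B_l^2$. If $\delta$ is the centered vector of grid values of a fixed nonconstant Lipschitz function, then $\widehat S\to\infty$ in probability.*

The null limits contain no unknown quantities. The next theorem shows that the envelope is sharp.

**Theorem 4.3.** *Suppose that $\mathcal I_\kappa\to\mathcal I\in(0,\infty)$, and put $T=\widehat T_\delta(\theta)/\sqrt{\theta(1-\theta)}$. The test that rejects for $T>\Phi^{-1}(1-\alpha)$ has limiting size $\alpha$ and attains the bound of Theorem 4.1. Moreover, under $\mathbb P_0$,*

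$$
\log\frac{d\mathbb P_\delta}{d\mathbb P_0}=\sqrt{\mathcal I}\,T-\frac{\mathcal I}2+o_P(1),\qquad T\xrightarrow{d}N(0,1).
$$

For $\delta=N^{-1/2}\sum_l\vartheta_lh_l$, the log likelihood ratio is therefore

$$
\sum_l\vartheta_l\widehat T_{h_l}(\theta)-\tfrac12\theta(1-\theta)\|\vartheta\|^2+o_P(1).
$$

This has the form of the log likelihood ratio of the limit in Theorem 4.2(a). Hence the experiments indexed by the unknown $(\vartheta,\theta)$ converge to the classical Gaussian change point experiment, with (4.1) playing the role of the observation.

### 4.3 Rates and the loss from realized volatility

Let $h$ be a nonconstant Riemann integrable function on $[0,1]$, with Fourier coefficients $h[j]=\int_0^1h(u)e^{-2\pi\mathrm iju}du$. Let $h^K$ be the centered vector of the values $h(k/K)$. For a break $\delta=\varsigma_Nh^K$ of size $\varsigma_N$, we have $\mathcal I_\kappa=N\theta(1-\theta)\varsigma_N^2\|h^K\|_\kappa^2$.

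**Proposition 4.1.** *(a) For every such $h$,*

$$
K^{-1}\|h^K\|_\kappa^2\to2\sum_{j\ne0:\ f(2\pi j)=0}|h[j]|^2 .
$$

*Suppose now that $f(2\pi j)>0$ for all $j\ne0$, and that $f(\lambda)\sim\nu^2|\lambda|^{-2H-1}$ as $|\lambda|\to\infty$, where $\nu>0$ and $0<H<1$.*

*(b) If the periodic extension of $h$ is twice continuously differentiable, then*

$$
\|h^K\|_\kappa^2\to\frac1\kappa\sum_{j\ne0}\frac{|h[j]|^2}{f(2\pi j)}\in(0,\infty).
$$

*(c) If $h$ is the indicator of $(s,t]$ with $0<s<t<1$, then*

$$
\|h^K\|_\kappa^2\sim\frac{4\,(2\kappa\nu^2)^{-1/(2H+1)}}{(2H+1)\sin\{\pi/(2H+1)\}}\;K^{2H/(2H+1)} .
$$

Together with Theorems 4.1–4.3, this gives the following table. Its last column is the limit of $\mathcal I_1/\mathcal I_{1-\rho^2}$.

| Setting | Smallest detectable size | Information kept by the RV curves |
|---|---|---|
| $f\equiv0$, any shape | $(NK)^{-1/2}$ | $1$ |
| Hurst index $H$, step | $N^{-1/2}K^{-H/(2H+1)}$ | $(1-\rho^2)^{1/(2H+1)}$ |
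| Hurst index $H$, smooth periodic shape | $N^{-1/2}$ | $1-\rho^2$ |

**Remark 4.1.** Replace $\delta$ in (3.2) by a measurable function $\delta'$ such that $\sup|\delta'-\delta|=O(1)$ and $NK\int_0^1(\delta'-\delta)^2\to0$. The law of the data then changes by $o(1)$ in total variation, as we show after Lemma A.1. At the sizes in the table, this allows the undiscretized break $\varsigma_N(h-\int_0^1h)$.

**Remark 4.2.** Our model has no price jumps and no microstructure noise, and the case $|\rho|=1$ is excluded. Optimality concerns a given shape or a finite dimensional family of shapes. For the omnibus statistic $\widehat S$ we claim only validity and consistency. The tuning constants were chosen to keep the proofs short, and we have not studied their finite sample performance.

---

# Proofs

Appendix A approximates the returns and the block statistics by functions of independent Gaussian variables. Appendix B proves the results of Section 4. Constants $C$ may depend on the moment order $q$, but not on $N$, $K$ or any time index. We write $\varepsilon_K$ for any bound of the form $C\ell^CK^{-\gamma}$.

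We may set $g_i=0$. Indeed, our statistics do not involve the $g_i$. In Theorem 4.1, averaging a test over the law of $(g_i)$ gives a test in the same experiment with $g_i=0$.

## A Approximations for returns and block statistics

Rescale time so that cell $k$ of day $i$ becomes $I_n=(n-1,n]$, where $n=(i-1)K+k$. We keep the letters $B,W,X$, and we extend $\mu$ periodically, using on each day its values on $[0,1]$. The kernel becomes $a_K(t)=K^{-1/2}a(t/K)$, set to zero for $t\le0$. By Condition 1,

$$
|a_K'(t)|\le Ct^{-3/2}\min\{(t/K)^\gamma,(t/K)^{-\gamma}\},\qquad |a_K(t)|\le CK^{-\gamma}t^{\gamma-1/2}. \tag{A.1}
$$

Put $a_l=\int_{I_l}a_K$. Put $b_l=K^{-\gamma}(1+l)^{\gamma-3/2}$ for $l\ge0$, so that $\sum_lb_l\le CK^{-\gamma}$. For $t,t'\in[n-1,n]$, $m\le n$ and $l\ge0$,

$$
\|a_K(t-\cdot)-a_K(t'-\cdot)\|_{L^2(I_m)}\le Cb_{n-m},\qquad \|a_K-a_l\|_{L^2(I_l)}+|a_{l+1}-a_l|\le Cb_l. \tag{A.2}
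$$

For lags $0$ and $1$ this follows from the second bound in (A.1), and for larger lags from the first.

Let $\mu_n$ be the value of $\mu$ at the right end of $I_n$. Put

$$
x_n=X(n-1),\qquad \Gamma_t=\exp\{\mu(t)-\mu_n+X(t)-x_n\},\quad t\in I_n .
$$

Write $(w\otimes\psi)_n=w_i\psi_k$ and $d=c\otimes\delta$. Conditioning on $B$ shows that the returns can be represented as

$$
r_n=K^{-1/2}e^{\lambda_n}e_n,\qquad\lambda_n=\mu_n+d_n+x_n,\qquad e_n=M_n+s_n\xi_n, \tag{A.3}
$$

where

$$
M_n=\rho\int_{I_n}\Gamma_t\,dB_t,\qquad s_n^2=\bar\rho^2\int_{I_n}\Gamma_t^2dt,
$$

and the $\xi_n$ are i.i.d. $N(0,1)$, independent of $B$. We work on the Gaussian space generated by $(B,\xi)$. Define

$$
\eta_n=B(n)-B(n-1),\quad\epsilon_n=\rho\eta_n+\bar\rho\xi_n,\quad F_n=e_n-\epsilon_n,\quad(Au)_n=\sum_{m<n}a_{n-m}u_m .
$$

Let $\mathcal F_n$ be generated by the increments of $B$ and the $\xi_m$ up to time $n$. Let $D_m$ be the part of $D$ that belongs to $\xi_m$ and to the increments of $B$ in $I_m$. Let $\partial_m$ and $\partial_m'$ be the derivatives along the coordinates $\eta_m$ and $\xi_m$. Note that $\partial_mx_n=a_{n-m}$.

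**Lemma A.1.** *For every $q<\infty$, we have $\|1/s_n\|_q\le C$. If $G$ is any of $M_n-\rho\eta_n$, $s_n-\bar\rho$ and $F_n$, then*

$$
\|G\|_q\le CK^{-\gamma},\qquad\|D_mG\|_q\le Cb_{n-m}\quad(m\le n).
$$

*Proof.* By (A.2) and Condition 2, $\log\Gamma_t$ is Gaussian with mean and standard deviation $O(K^{-\gamma})$. Hence $\|\Gamma_t-1\|_q\le CK^{-\gamma}$. Jensen's inequality gives $1/s_n\le\bar\rho^{-1}\exp(-\int_{I_n}\log\Gamma_t\,dt)$, which has bounded moments.

By (A.2), $D_m\Gamma_t=\Gamma_tk_{m,t}$ with a deterministic $k_{m,t}$ of norm at most $Cb_{n-m}$. We have $M_n-\rho\eta_n=\rho\int_{I_n}(\Gamma_t-1)dB_t$, and

$$
D_m(M_n-\rho\eta_n)=\rho\int_{I_n}\Gamma_tk_{m,t}\,dB_t+\rho(\Gamma-1)\mathbb I\{m=n\},\qquad D_ms_n=\frac{\bar\rho^2}{s_n}\int_{I_n}\Gamma_t^2k_{m,t}\,dt .
$$

The claims now follow from the inequalities of Burkholder, Minkowski and Hölder. ∎

*Proof of Remark 4.1.* Interpolate linearly between $\delta$ and $\delta'$, and reveal $B$. The interpolation multiplies $\Gamma$ by a deterministic factor that is bounded above and below. Given $B$, the $e_n$ are independent $N(M_n,s_n^2)$. By the same inequalities, the Fisher information along the interpolation is

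$$
\sum_n\mathbb E\frac{\dot M_n^2+2\dot s_n^2}{s_n^2}\le CNK\int_0^1(\delta'-\delta)^2 .
$$

The total variation distance is at most the square root of this bound. ∎

For $j\in\mathcal J$, put $\omega_j=2\pi j/K$ and

$$
A_j=\sum_{l\ge1}a_le^{-\mathrm i\omega_jl},\qquad V_j=\kappa|A_j|^2+\tfrac12 .
$$

The series converges by summation by parts. Let $A_\circ$ and $V$ be the circulants with these eigenvalues. Let $\Pi$ denote averaging within blocks. For finitely supported day weights, put $\mathrm{TV}(w)=\sum_{i\in\mathbb Z}|w_{i+1}-w_i|$.

**Lemma A.2.**

*(a) Uniformly in $j$, $V_j\sim\kappa Kf(2\pi j)+1/2$. Hence $h^\top V^{-1}h'=\langle h,h'\rangle_\kappa+o(\|h\|_\kappa\|h'\|_\kappa)$.*

*(b) For $\psi\in\mathbb R_0^K$,*

$$
\|A(w\otimes\psi)-w\otimes A_\circ\psi\|_{\ell^2(\mathbb Z)}\le C\sqrt K\,\mathrm{TV}(w)\|\psi\| .
$$

*The same bound holds for the transposed operators.*

*(c) We have $\delta=A_\circ u^\circ+v^\circ$ with $u^\circ,v^\circ\in\mathbb R_0^K$ and $\|u^\circ\|^2/\kappa+2\|v^\circ\|^2=\delta^\top V^{-1}\delta$. Moreover,*

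$$
\max_k|\delta_{k+1}-\delta_k|+\|(I-\Pi)\delta\|\le C\|\delta\|_\kappa .
$$

*Proof.* (a) By (A.2),

$$
|1-e^{-\mathrm i\omega_j}|\,|A_j|\le\sum_{l\ge0}|a_{l+1}-a_l|\le CK^{-\gamma}. \tag{A.4}
$$

Replacing $a_K$ by its cell averages gives

$$
\sqrt K\hat a(2\pi j)=\int_0^\infty a_K(t)e^{-\mathrm i\omega_jt}dt=A_j\frac{e^{\mathrm i\omega_j}-1}{\mathrm i\omega_j}+O(K^{-\gamma})=A_j+O(K^{-\gamma}),
$$

where the last step uses (A.4). This proves (a).

(b) By linearity, it suffices to treat $w_i=\mathbb I\{i\le0\}$. The difference then vanishes for $n\le0$. For $n\ge1$ it equals $\sum_{m\le0}a_{n-m}\psi_m$, with $\psi$ extended periodically. The partial sums of $\psi$ are bounded by $\sqrt K\|\psi\|$. Summation by parts and (A.1) bound the difference by

$$
\sqrt K\|\psi\|\sum_{l\ge n}|a_{l+1}-a_l|\le C\sqrt K\|\psi\|\,n^{-1/2}\min\{(n/K)^\gamma,(n/K)^{-\gamma}\}.
$$

The sum of the squares over $n$ is at most $CK\|\psi\|^2$. Time reversal gives the transposed statement.

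(c) Take $u^\circ=\kappa A_\circ^\top V^{-1}\delta$ and $v^\circ=V^{-1}\delta/2$. By (A.4), the vector of first differences of $A_\circ u^\circ$ has norm at most $CK^{-\gamma}\|u^\circ\|$. Consequently $\|(I-\Pi)A_\circ u^\circ\|\le C\ell K^{-\gamma}\|u^\circ\|$. Both inequalities now follow from (a). ∎

Let $\boldsymbol\eta_i$ and $\boldsymbol\epsilon_i$ be the vectors of the $\eta_n$ and $\epsilon_n$ of day $i$. Squares of vectors are taken coordinatewise.

**Lemma A.3.** *Let $w$ be supported on $\{1,\dots,N\}$, with $\sum_iw_i=0$ and $\|w\|\le1$. For $\psi,\psi'\in\mathbb R_0^K$,*

$$
\psi^\top\mathbf Z(w)+\psi'^\top\mathbf E(w)=(c^\top w)\,\psi^\top\delta+\sum_iw_i\Big\{\psi^\top\Big(A_\circ\boldsymbol\eta_i+\frac{\boldsymbol\epsilon_i^2-1}2\Big)+\psi'^\top\boldsymbol\epsilon_i\Big\}+\mathcal R,
$$

*where*

$$
(\operatorname{Var}\mathcal R)^{1/2}\le C(\|\psi\|+\|\psi'\|)\{\ell^{-1/2}+\sqrt K\,\mathrm{TV}(w)\},
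$$

$$
|\mathbb E\mathcal R|\le C(\|\psi\|+\|\psi'\|)\,\ell^{-1}\sqrt N\,\|(I-\Pi)\delta\| .
$$

*Proof.* Let $J$ be the block containing $n$, with length $L$ and first index $n_J$. Put $Y_n=e^{\lambda_n-\lambda_{n_J}}e_n$. Up to a daily constant, the entries of $\mathbf Z_i$ are $\lambda_{n_J}+\mathsf z(Y_J)_n$. The entries of $\mathbf E_i$ are $\mathsf e(Y_J)_n$. Define

$$
R_n=\lambda_{n_J}+\mathsf z(Y_J)_n-\{\mu_n+d_n+(A\eta)_n+(\epsilon_n^2-1)/2\},\qquad R_n'=\mathsf e(Y_J)_n-\epsilon_n .
$$

We show that:

- (i) the covariance matrices of $(R_n)$ and $(R_n')$ have operator norm at most $C/\ell$;
- (ii) $\|\mathbb E_\delta R-\mathbb E_0R\|+\|\mathbb E_\delta R'-\mathbb E_0R'\|\le C\ell^{-1}\|(I-\Pi)d\|$.

These imply the lemma. The sequences $\mu_n$, $\mathbb E_0R_n$ and $\mathbb E_0R_n'$ have period $K$, so $w$ annihilates them. Lemma A.2(b) allows us to replace $A$ by $A_\circ$.

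*Step 1: small arrays.* Call an array $(G_n)$ *small* if, for each $q$, the norms $\|G_n\|_q$ and all row and column sums of the matrix $(\|D_mG_n\|_q)_{m,n}$ are at most $\varepsilon_K$. For a small array, the Poincaré inequality and Schur's test give

$$
\operatorname{Var}\sum_nt_nG_n\le\sum_m\Big(\sum_n|t_n|\,\|D_mG_n\|_2\Big)^2\le\varepsilon_K^2\|t\|^2 .
$$

By (A.2), the arrays $x_n-(A\eta)_n$ and $\lambda_n-\lambda_{n_J}$ are small. By Lemma A.1 and the product rule, so is

$$
Y_n-\epsilon_n=(e^{\lambda_n-\lambda_{n_J}}-1)\epsilon_n+e^{\lambda_n-\lambda_{n_J}}F_n .
$$

Next, $\mathbb E\|Y_J\|^{-q}+\mathbb E\|\epsilon_J\|^{-q}\le C$ for each integer $q$, once $\ell>q$. Indeed, given $B$, the first $q+1$ coordinates of $Y_J$ are independent normal variables. Their inverse standard deviations have bounded moments, and $\|y\|^{-q}$ is locally integrable on $\mathbb R^{q+1}$.

For $k=1,2$, the derivatives of order $k$ of $\mathsf z$ and $\mathsf e$ are bounded by $C\ell^C\|y\|^{-k}$. Two points $y,y'$ can be joined by a path of length at most $C\|y-y'\|$ on which the norm is at least $\min(\|y\|,\|y'\|)$. So these derivative bounds give Lipschitz bounds. By the chain rule,

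$$
D_m\{\mathsf z(Y_J)-\mathsf z(\epsilon_J)\}=\nabla\mathsf z(Y_J)D_m(Y_J-\epsilon_J)+\{\nabla\mathsf z(Y_J)-\nabla\mathsf z(\epsilon_J)\}D_m\epsilon_J .
$$

The inverse moments justify this formula despite the singularity at zero. The last term vanishes unless $m\in J$. Thus $\mathsf z(Y_J)_n-\mathsf z(\epsilon_J)_n$ is small, and so is $\mathsf e(Y_J)_n-\mathsf e(\epsilon_J)_n$.

*Step 2: proof of (i).* By Step 1, only $\mathsf z(\epsilon_J)_n-(\epsilon_n^2-1)/2$ and $\mathsf e(\epsilon_J)_n-\epsilon_n$ remain. These are independent across blocks. Put $S=\|\epsilon_J\|^2/L$, which is independent of $\mathsf e=\mathsf e(\epsilon_J)$. The two terms equal

$$
\tfrac12(\log S-S+1)-\tfrac12(S-1)(\mathsf e_n^2-1)\qquad\text{and}\qquad(1-\sqrt S)\,\mathsf e_n .
$$

We have $\mathbb E(\log S-S+1)^2\le C/L^2$ and $\mathbb E(1-\sqrt S)^2\le\mathbb E(S-1)^2=2/L$. The vector $\mathsf e$ has covariance matrix $I$. The $\mathsf e_n^2-1$ are exchangeable, sum to zero and have variance at most $2$, so their covariance matrix has norm at most $4$. This proves (i).

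*Step 3: proof of (ii).* Replace $d$ by $td$, $0\le t\le1$. The derivative of $\mathbb ER_J$ in $t$ is $\{\mathbb E\mathsf M(Y_J)-I\}d_J$, and that of $\mathbb ER_J'$ is $\mathbb E\mathsf M'(Y_J)d_J$. Here, with $p_n=y_n^2/\|y\|^2$,

$$
\mathsf M(y)_{nm}=p_m+Lp_n(\mathbb I\{n=m\}-p_m),\qquad\mathsf M'(y)_{nm}=\mathsf e(y)_n(\mathbb I\{n=m\}-p_m).
$$

Both $\mathsf M-I$ and $\mathsf M'$ annihilate constants, so $d_J$ may be replaced by $(I-\Pi)d_J$. By the bounds of Step 1, replacing $Y_J$ by $\epsilon_J$ changes the expected matrices by at most $\varepsilon_K$.

Symmetry gives $\mathbb E\mathsf M'(\epsilon_J)=0$. For $y=\epsilon_J$, we have $\mathbb Ep_n=1/L$ and $\mathbb Ep_np_m=(1+2\,\mathbb I\{n=m\})/(L(L+2))$. Hence

$$
\mathbb E\mathsf M(\epsilon_J)-I=-\frac2{L+2}(I-\Pi).
$$

Integrating over $t$ and summing the squares over the blocks proves (ii). ∎

The last lemma shows that a gap of one day suffices to decouple our statistics from the past, even under long memory.

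**Lemma A.4.** *Replace the increments of $B$ before the start of day $i_0$ by an independent copy, and mark the resulting quantities with a star. Then*

$$
\mathbb E\sum_{i>i_0}\big(\|\mathbf Z_i-\mathbf Z_i^*\|+\|\mathbf E_i-\mathbf E_i^*\|\big)\le C\sqrt K .
$$

*Proof.* By (A.1), for $t,t'$ in day $i_0+l$ with $l\ge1$,

$$
\|(X-X^*)(t)-(X-X^*)(t')\|_q\le C|t-t'|\,K^{-1}l^{-1-\gamma}.
$$

The argument of Lemma A.1 then gives $\|Y_n-Y_n^*\|_q\le C\ell K^{-1}l^{-1-\gamma}$ on that day. By the Lipschitz bounds and inverse moments in Step 1 above, the entries of $\mathsf z(Y_J)$ and $\mathsf e(Y_J)$ change by at most $C\ell^CK^{-1}l^{-1-\gamma}$ in $L^2$.

After centering within the day, $\lambda_{n_J}-\lambda_{n_J}^*$ has $L^2$ norm at most $Cl^{-1-\gamma}$. Thus day $i_0+l$ contributes at most $C\sqrt K\,l^{-1-\gamma}$, which is summable in $l$. ∎

## B Proofs of the results of Section 4

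### B.1 Proof of Theorem 4.1 (the power envelope)

For each $N$, we can approximate $\phi_N$ in $L^1(\mathbb P_0+\mathbb P_\delta)$. We may therefore assume that $\phi=\phi_N$ is a smooth, compactly supported function of the returns with values in $[0,1]$. In experiment RV, we take it to be even in every coordinate.

Let $r$ denote the returns (A.3) with $d=0$, and put

$$
\phi_t=\phi\big((e^{td_n}r_n)_{n\le NK}\big),\qquad\pi(t)=\mathbb E\phi_t .
$$

Then $\pi(0)$ is the size and $\pi(1)$ is the power. We shall bound $\pi'(t)$.

*Step 1: splitting the break.* Take $u^\circ,v^\circ$ from Lemma A.2(c). For $1\le n\le NK$, put $u=c\otimes u^\circ$ and $v=d-Au$. Set both sequences to zero elsewhere. Since $\|u^\circ\|+\|v^\circ\|=O(N^{-1/2})$, Lemma A.2(b) gives $\|v-c\otimes v^\circ\|=O(\sqrt{K/N})$. Hence, with $\mathsf t_n=|u_n|+|v_n|$,

$$
\|u\|^2/\kappa+2\|v\|^2\to\mathcal I,\qquad\max_n\mathsf t_n\to0. \tag{B.1}
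$$

*Step 2: a vector field that reproduces the break.* Let $(\eta,\epsilon)$ have the law of $(\eta_n,\epsilon_n)$. Fix a smooth function $\Psi$ with $\mathbb E\Psi(\eta,\epsilon)=1$, such that $\Psi$ and its derivatives grow at most polynomially. It will be chosen in Step 4. Define

$$
\tilde U_n=u_n\Psi(\eta_n,\epsilon_n)+\rho v_n\epsilon_n,\qquad\tilde U_n'=(v_n\epsilon_n-\rho\tilde U_n)/\bar\rho,
$$

$$
z_n=\tilde U_n-u_n,\qquad\bar z_n=\frac1\ell\sum_{l=1}^\ell z_{n-l},\qquad y=A(z-\bar z),\qquad U_n=\tilde U_n-\bar z_n .
$$

The $z_n$ are independent and centered. The variables $\bar z_n$ and $y_n$ are $\mathcal F_{n-1}$-measurable, and $AU=Au+y$. The purpose of $\bar z$ is to cancel the effect of $z$ on future volatility.

Finally, define $U_n'$ by

$$
s_nU_n'+\sum_{m=1}^nU_m\partial_me_n=(v_n-y_n)e_n. \tag{B.2}
$$

Consider the derivation $\mathcal U=\sum_{m=1}^{NK}(U_m\partial_m+U_m'\partial_m')$. It satisfies $\mathcal Ux_n=(Au)_n+y_n$, and by (B.2) it satisfies $\mathcal Ue_n=(v_n-y_n)e_n$. Thus $\mathcal Ur_n=d_nr_n$ exactly, and so $\frac d{dt}\phi_t=\mathcal U\phi_t$. By (2.1),

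$$
\pi'(t)=\mathbb E[\phi_t\,\Xi_0],\qquad\Xi_0=\sum_{n=1}^{NK}\big(\eta_nU_n-\partial_nU_n+\xi_nU_n'-\partial_n'U_n'\big). \tag{B.3}
$$

*Step 3: the leading term of $\Xi_0$.* Put $\Delta_n=U_n'-\tilde U_n'$ and

$$
Q(\eta,\epsilon)=\frac{\eta-\rho\epsilon}{\bar\rho^2}\,\Psi(\eta,\epsilon)-\frac{\partial\Psi}{\partial\eta}(\eta,\epsilon),
$$

where the derivative is taken at fixed $\epsilon$. Direct differentiation gives

$$
\Xi_0=\sum_n\{u_nQ(\eta_n,\epsilon_n)+v_n(\epsilon_n^2-1)\}+\sum_n\{-\eta_n\bar z_n+\xi_n\Delta_n-\partial_n'\Delta_n\}. \tag{B.4}
$$

We claim that the second sum tends to zero in $L^2$. Its terms are martingale differences for $(\mathcal F_n)$, by integration by parts in $\xi_n$. So it suffices to bound the sum of their second moments.

We have $\|z_n\|_q\le C\mathsf t_n$. The Marcinkiewicz–Zygmund inequality gives

$$
\sum_n\|\bar z_n\|_8^2\le C\|\mathsf t\|^2/\ell .
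$$

The sequence $y$ is the convolution of $z$ with the kernel $m\mapsto a_m-\ell^{-1}\sum_{l=1}^\ell a_{m-l}$. By (A.2), the absolute values of this kernel sum to at most $C\ell K^{-\gamma}$. Young's inequality gives

$$
\sum_n\|y_n\|_8^2\le\varepsilon_K^2\|\mathsf t\|^2 .
$$

Substituting $e_n=\epsilon_n+F_n$ in (B.2), we obtain

$$
s_n\Delta_n=(\bar\rho-s_n)\tilde U_n'+v_nF_n-y_ne_n+\rho\bar z_n-\sum_{m=1}^nU_m\partial_mF_n .
$$

The variables $s_n$, $y_n$, $\bar z_n$ and $U_m$ for $m<n$ do not depend on $\xi_n$. Moreover, $\partial_n'F_n=s_n-\bar\rho$ and $\partial_n'\partial_mF_n=\partial_ms_n$. Lemma A.1 and Hölder's inequality therefore yield

$$
\|\Delta_n\|_4+\|\partial_n'\Delta_n\|_4\le C\Big\{\|y_n\|_8+\|\bar z_n\|_8+\sum_{m\le n}b_{n-m}(\mathsf t_m+\|\bar z_m\|_8)\Big\}.
$$

By Young's inequality, the squares of these bounds sum to $O(1/\ell)$. This proves the claim.

*Step 4: the choice of $\Psi$.* We show that, uniformly in $t$,

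$$
\pi'(t)=\mathbb E[\phi_t\,\Xi]+o(1),\qquad\Xi=\sum_n\{u_n\bar Q(\eta_n,\epsilon_n)+v_n(\epsilon_n^2-1)\}. \tag{B.5}
$$

Here $\bar Q$ is centered and uncorrelated with $\epsilon^2-1$, and $\mathbb E\bar Q^2$ is arbitrarily close to $1/\kappa$.

In experiment P, take $\Psi=1$ and $\bar Q=Q=(\eta-\rho\epsilon)/\bar\rho^2$. This variable is independent of $\epsilon$ and has variance $1/\bar\rho^2$.

Consider now experiment RV. Let $\mathsf n$ be the $N(0,\bar\rho^2)$ density, and put $b=\rho\epsilon$. Given $|\epsilon|$, the variable $\eta$ has density $\mathsf p(\eta)=\{\mathsf n(\eta-b)+\mathsf n(\eta+b)\}/2$. Its Stein kernel is

$$
\tau(\eta,\epsilon)=\frac1{\mathsf p(\eta)}\int_\eta^\infty x\,\mathsf p(x)dx=\bar\rho^2+b^2\int_0^1\exp\Big\{\frac{b^2(1-s^2)}{2\bar\rho^2}\Big\}\frac{\cosh(s\eta b/\bar\rho^2)}{\cosh(\eta b/\bar\rho^2)}\,ds .
$$

This function is smooth and even in $\epsilon$. For bounded $\epsilon$, it and its derivatives grow at most polynomially in $\eta$.

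Let $\chi\ne0$ be a smooth, even, compactly supported function with values in $[0,1]$. Put

$$
\Psi=\frac{\chi(\epsilon)\,\tau(\eta,\epsilon)}{\mathbb E[\chi(\epsilon)\eta^2]} .
$$

Since $\mathbb E[\tau\mid|\epsilon|]=\mathbb E[\eta^2\mid|\epsilon|]$, we have $\mathbb E\Psi=1$. For a smooth, compactly supported $G$, two integrations by parts in $\eta$ give

$$
\mathbb E\big[QG(\eta)\mid|\epsilon|\big]=\mathbb E\big[\Psi G'(\eta)\mid|\epsilon|\big]=\frac{\chi(\epsilon)\,\mathbb E[\eta G(\eta)\mid|\epsilon|]}{\mathbb E[\chi(\epsilon)\eta^2]} .
$$

Hence

$$
\bar Q:=\mathbb E\big[Q\mid\eta,|\epsilon|\big]=\frac{\chi(\epsilon)\,\eta}{\mathbb E[\chi(\epsilon)\eta^2]} .
$$

By symmetry, $\bar Q$ is centered and uncorrelated with $\epsilon^2-1$. Also, $\mathbb E\bar Q^2\to1$ as $\chi\uparrow1$.

It remains to justify replacing $Q$ by $\bar Q$. In experiment RV, $\phi_t$ is measurable with respect to $\mathcal G=\sigma(B,|e_1|,\dots,|e_{NK}|)$. We may thus replace the first sum in (B.4) by its conditional expectation given $\mathcal G$.

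Let $G$ now stand for $Q$ or for $\epsilon^2-1$, and put $\bar G=\mathbb E[G\mid\eta,|\epsilon|]$. Given $B$, the $e_n$ are independent $N(M_n,s_n^2)$. Hence $G_n^\dagger=\mathbb E[G(\eta_n,\epsilon_n)\mid\mathcal G]$ is a function of $(\eta_n,M_n,s_n,|e_n|)$, and so it is $\mathcal F_n$-measurable. Its conditional mean given $B,\xi_1,\dots,\xi_{n-1}$ is $\mathbb E[G(\eta_n,\epsilon_n)\mid\eta_n]$. Its conditional mean given $\mathcal F_{n-1}$ is therefore zero. Thus the variables $G_n^\dagger-\bar G(\eta_n,\epsilon_n)$ are martingale differences.

By Lemma A.1, up to an error $O(K^{-\gamma})$ in $L^2$, the variable $G_n^\dagger$ equals

$$
\mathbb E[G(\eta_n,e_n)\mid\mathcal G]=\mathsf q_nG(\eta_n,e_n)+(1-\mathsf q_n)G(\eta_n,-e_n),\qquad\mathsf q_n=\big(1+e^{-2M_ne_n/s_n^2}\big)^{-1}.
$$

The same formula, with $(M_n,s_n,e_n)$ replaced by $(\rho\eta_n,\bar\rho,\epsilon_n)$, gives $\bar G(\eta_n,\epsilon_n)$. Lemma A.1, continuity and the bounded fourth moments imply that $\sup_n\|G_n^\dagger-\bar G(\eta_n,\epsilon_n)\|_2\to0$. Since $\|\mathsf t\|=O(1)$, (B.5) follows.

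*Step 5: a differential inequality.* Pass to a subsequence along which the power converges to its limit superior and $\operatorname{Var}\Xi\to\sigma^2$. By (B.1),

$$
\sigma^2\le\mathcal I\max(1,\kappa\,\mathbb E\bar Q^2).
$$

If $\sigma=0$, then $\pi'=o(1)$ and we are done. Otherwise, Lyapunov's theorem and (B.1) give $\Xi\xrightarrow{d}N(0,\sigma^2)$. The second moments are bounded, so $\mathbb E(\Xi-x)_+$ converges to its Gaussian counterpart, uniformly in $x\in\mathbb R$.

Since $0\le\phi_t\le1$, we have $\mathbb E[\phi_t\Xi]\le x\pi(t)+\mathbb E(\Xi-x)_+$ for every $x$. Taking $x=-\sigma\Phi^{-1}(\pi(t))$ gives

$$
\pi'(t)\le\sigma\,\Phi'\big(\Phi^{-1}(\pi(t))\big)+o(1),
$$

uniformly over those $t$ with $0<\pi(t)<1$.

Let $\alpha<\alpha_1<\alpha_2<1$, and suppose that $\pi(1)\ge\alpha_2$ for large $N$. Then $\pi$ passes from $\alpha_1$ to $\alpha_2$ on a subinterval of $[0,1]$, while staying in $[\alpha_1,\alpha_2]$. On this subinterval, $(\Phi^{-1}\circ\pi)'\le\sigma+o(1)$. Hence $\Phi^{-1}(\alpha_2)\le\Phi^{-1}(\alpha_1)+\sigma$. Letting $\alpha_1\downarrow\alpha$, and $\chi\uparrow1$ in experiment RV, completes the proof. ∎

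### B.2 Proofs of Theorems 4.2 and 4.3 (attainment)

Put $\beta_j=\rho A_j$ in experiment P and $\beta_j=0$ in experiment RV. Let $\Lambda$ be the corresponding circulant. Note that $|\beta_j|^2\le CV_j$ and $V_j\ge1/2$. The vectors

$$
\Omega_i=A_\circ\boldsymbol\eta_i-\Lambda\boldsymbol\epsilon_i+(\boldsymbol\epsilon_i^2-1)/2
$$

are i.i.d. and centered, with covariance $V$ on $\mathbb R_0^K$. In experiment P, $\Omega_i$ is uncorrelated with $\boldsymbol\epsilon_i$. Linear functionals of $\Omega_i$ are Gaussian polynomials of degree at most two, so their $L^4$ and $L^2$ norms are uniformly comparable.

**Lemma B.1.** *We have*

$$
\max_{j\in\mathcal J}\Big(|\hat V_j/V_j-1|+|\hat\beta_j-\beta_j|/\sqrt{V_j}\Big)\xrightarrow{\mathbb P}0 .
$$

*Proof.* Consider experiment P. For one group, let $\mathsf S$ be the $2\times2$ empirical second moment matrix of the pairs

$$
\big(V_j^{-1/2}(\mathcal Z_{s,j}-\beta_j\mathcal E_{s,j}),\ \mathcal E_{s,j}\big),\qquad s=1,\dots,\ell. \tag{B.6}
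$$

Then

$$
(\tilde\beta_j-\beta_j)/\sqrt{V_j}=\mathsf S_{12}/\mathsf S_{22},\qquad\tilde V_j/V_j=\mathsf S_{11}-|\mathsf S_{12}|^2/\mathsf S_{22}.
$$

For large $N$, all groups precede the break, so the pairs (B.6) are centered by stationarity. Apply Lemma A.3 to their real and imaginary parts, noting that $K/N_0\to0$. Up to $o(1)$ in $L^2$, uniformly in $s$ and $j$, the pairs equal i.i.d. pairs with identity second moment matrix and bounded fourth moments. Thus, for each $\varepsilon>0$,

$$
p_N:=\max_j\mathbb P(\|\mathsf S-I\|>\varepsilon)\to0 .
$$

Apply Lemma A.4 to each group, with $i_0$ its unused day and with a separate copy of the past. The starred groups are independent, and each has the same law as the original group. The probability that, for some $j$, at least a quarter of them have $\|\mathsf S^*-I\|>\varepsilon$ is at most

$$
K\,2^{2\ell+1}p_N^{(2\ell+1)/4}\to0 .
$$

Within a group, the maximal difference over $s$ and $j$ between (B.6) and its starred version has expectation $O(\sqrt{K/N_0})$. By Markov's inequality, with probability tending to one, it exceeds $\varepsilon$ in at most one eighth of the groups.

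So, with probability tending to one and simultaneously for all $j$, more than half of the groups have $\|\mathsf S-I\|\le C\varepsilon$. The medians inherit this accuracy. In experiment RV, the same argument applies to $\tilde V_j/V_j=\mathsf S_{11}$ alone. ∎

*Proof of Theorem 4.2.* Choose $\varepsilon_N'\to0$ such that the maximum in Lemma B.1 is at most $\varepsilon_N'$ with probability tending to one. We work on this event, which depends only on the pilot groups.

Normalize $h$ by $h^\top V^{-1}h=1$. Put $\psi=V^{-1}h$ and $\hat\psi=\hat V^{-1}h$. All the matrices are diagonal in the Fourier basis. Hence, uniformly in $h$,

$$
(\hat\psi-\psi)^\top V(\hat\psi-\psi)+\|(\hat\Lambda-\Lambda)^\top\hat\psi\|^2+|h^\top\hat\psi-1|=o(1),\qquad\|\hat\psi\|+\|\hat\Lambda^\top\hat\psi\|=O(1). \tag{B.7}
$$

Apply Lemma A.4 with $i_0=N_1$. Passing to the starred sample changes $\widehat T_h(x)$ by $O_P(\sqrt{K/N})$, uniformly in $h$ and $x$. It does not change $\Omega_i$ for $i>N_1$.

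The starred sample is independent of the pilot groups. We may therefore condition on them and apply Lemma A.3 with the vectors $\hat\psi$ and $-\hat\Lambda^\top\hat\psi$. Since $\mathrm{TV}(w^x)=O(N^{-1/2})$, this and (B.7) give

$$
(h^\top\hat\psi)^{1/2}\,\widehat T_h(x)=\sum_iw_i^x\,\psi^\top\Omega_i+(c^\top w^x)\,h^\top\hat V^{-1}\delta+\mathcal R_1+\mathcal R_2 . \tag{B.8}
$$

Here $\sup_{h,x}|\mathcal R_1|=o_P(1)$ and, uniformly in $h$ and $x$,

$$
\mathbb E[\mathcal R_2^2\mid\text{pilot}]\le o(1)\,\big(1+N\|(I-\Pi)\delta\|^2\big).
$$

Also, $c^\top w^x=\sqrt N\{x\wedge\theta-x\theta+o(1)\}$ uniformly in $x$.

(a) By Lemma A.2(c), $N\|(I-\Pi)\delta\|^2=O(1)$. So the remainders in (B.8) vanish for each $x$ and in $L^2[0,1]$.

The vectors $(h_l^\top V^{-1}\Omega_i)_{l\le p}$ are i.i.d., with bounded fourth moments and covariance matrix tending to the identity. By the invariance principle for triangular arrays, the first terms in (B.8) converge to independent Brownian bridges. Lemmas A.2(a) and B.1 give $\sqrt N\,h_l^\top\hat V^{-1}\delta\to\vartheta_l$ in probability.

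Finally, $\max_{h\in\mathcal D\setminus\{0\}}\widehat T_h^2$ is a quadratic form in $(\widehat T_{h_l})_{l\le p}$. Its matrix does not depend on $x$ and tends to the identity in probability. This proves (a).

(b) By (B.8) and Lemma A.2(c), $\widehat T_\delta/(\sqrt N\|\delta\|_\kappa)$ converges in probability to $x\wedge\theta-x\theta$ in $L^2[0,1]$. Since $\widehat S_{\mathcal D}\ge\int_0^1\widehat T_\delta^2$, the claim follows.

(c) The $\varphi_l$ are orthogonal for $\langle\cdot,\cdot\rangle_\kappa$, so under $H_0$ part (a) gives the limit of any fixed number of summands. The first term in (B.8) has variance at most one, and the remainder bounds are uniform in $h$. As $\sum l^{-2}<\infty$, the tail of the series is uniformly negligible in probability.

Under the Lipschitz alternative, $\|(I-\Pi)\delta\|\le C\ell K^{-1/2}$. For some fixed $l$, $|\varphi_l^\top\delta|/\|\varphi_l\|$ is of exact order $\sqrt K$. The vector $\varphi_l$ is an eigenvector of $\hat V$ with eigenvalue $V_j(1+o(1))$, and $V_j\le CK$. So, for $h$ proportional to $\varphi_l$, the factor $|h^\top\hat V^{-1}\delta|$ in (B.8) stays bounded away from zero. It follows that $\int_0^1\widehat T_{\varphi_l}^2\to\infty$ in probability. ∎

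*Proof of Theorem 4.3.* By Theorem 4.2(a), $T$ converges in law to $N(0,1)$ under $\mathbb P_0$ and to $N(\sqrt{\mathcal I},1)$ under $\mathbb P_\delta$. This gives the size and the power.

The two measures have positive densities. Put $\mathcal L=d\mathbb P_\delta/d\mathbb P_0$ and $\mathcal L^*=\exp(\sqrt{\mathcal I}\,T-\mathcal I/2)$, and fix $t>0$. For the test $\phi=\mathbb I\{\mathcal L^*>t\}$, the two limit laws give

$$
\mathbb E_\delta\phi-t\,\mathbb E_0\phi\to\sup_{0<\alpha<1}\big\{\Phi(\Phi^{-1}(\alpha)+\sqrt{\mathcal I})-t\alpha\big\}.
$$

By Theorem 4.1, applied along subsequences, the test $\mathbb I\{\mathcal L>t\}$ can do no better in the limit. The difference between the values of the two tests is

$$
\mathbb E_0\big[\,|\mathcal L-t|\cdot|\mathbb I\{\mathcal L>t\}-\mathbb I\{\mathcal L^*>t\}|\,\big],
$$

so this expectation tends to zero for every $t>0$.

Both $\mathcal L$ and $\mathcal L^*$ are tight under $\mathbb P_0$. Letting $t$ run over a fine finite grid shows that $\mathcal L-\mathcal L^*\to0$ in probability. Since $\log\mathcal L^*$ is tight, we may take logarithms. ∎

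### B.3 Proof of Proposition 4.1 (rates)

(a) For each $j\ne0$, we have $h^K[j]\to h[j]$. By Parseval's identity, $\sum_{j\in\mathcal J}|h^K[j]|^2\to\sum_{j\ne0}|h[j]|^2$. Hence the sequence $(|h^K[j]|^2)_j$ converges in $\ell^1$. In $K^{-1}\|h^K\|_\kappa^2$, its terms are multiplied by

$$
\frac2{1+2\kappa Kf(2\pi j)},
$$

which is at most $2$ and tends to $2\,\mathbb I\{f(2\pi j)=0\}$. This proves (a).

(b) Parseval's identity for the second differences of $h^K$ gives $\sum_{j\in\mathcal J}j^4|h^K[j]|^2\le C$. Moreover, $1/f(2\pi j)\le C|j|^{2H+1}\le C|j|^3$. So the tails of the series for $\|h^K\|_\kappa^2$ are uniformly small, and we may pass to the limit term by term.

(c) Let $n_K$ be the number of grid points in $(s,t]$. Then

$$
\|h^K\|_\kappa^2=\sum_{j\in\mathcal J}\frac{1-\cos(2\pi jn_K/K)}{2K^2\sin^2(\pi j/K)}\cdot\frac{2K}{1+2\kappa Kf(2\pi j)} .
$$

Put $j_0=(2\kappa\nu^2K)^{1/(2H+1)}/(2\pi)$, so that $j_0\to\infty$ and $j_0/K\to0$. For $x>0$ with $j=\lceil j_0x\rceil\le K/2$, define

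$$
G_K(x)=\frac{j_0^2}{K^2\sin^2(\pi j/K)\,\{1+2\kappa Kf(2\pi j)\}},
$$

and put $G_K(x)=0$ for larger $x$. Then $G_K$ converges pointwise to

$$
G(x)=\pi^{-2}x^{-2}(1+x^{-2H-1})^{-1},
$$

and it is dominated by $C\min(1+x^{2H-1},x^{-2})$. So the convergence holds in $L^1(0,\infty)$.

Since $n_K/K\to t-s\in(0,1)$, the partial sums of $\cos(2\pi jn_K/K)$ over $j$ are bounded. Approximating $G$ in $L^1$ by step functions shows that the cosine terms contribute $o(K/j_0)$. Therefore

$$
\|h^K\|_\kappa^2\sim\frac{2K}{j_0}\int_0^\infty G(x)\,dx=\frac{2K}{\pi^2j_0}\int_0^\infty\frac{dy}{1+y^{2H+1}}=\frac{2K}{\pi j_0(2H+1)\sin\{\pi/(2H+1)\}} .
$$

Substituting the value of $j_0$ gives the stated formula. ∎
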